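# The Price of Truncating Krylov Methods on the Fly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized truncation makes a Krylov solver unbiased, but the best truncation distribution depends on iterations that have not yet been performed. We determine how closely this hindsight optimum can be approached on the fly, in exact arithmetic. For the conjugate gradient method, consider $N\times N$ systems with spectrum in a known interval $[\mu,\kappa\mu]$. Take as objective the expected number of matrix-vector products plus a prescribed multiple of the mean squared energy-norm error. The best guaranteed ratio to one plus the hindsight optimum is $\Theta(\min\{N,\kappa^{1/5}\})$. If instead the variance is prescribed and the cost is minimized, it is $\Theta(\min\{N,\kappa^{1/3}\})$. Explicit unbiased estimators attain both rates, and the lower bounds hold for all randomized matrix-vector algorithms, including biased ones. Minimal residual methods, with the error measured by the residual, behave differently. For the first objective, our estimator is within a factor $\sqrt2$ of the hindsight optimum on every nonsingular system. No truncation rule with bounded lookahead achieves a smaller factor in all dimensions.

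## 1. Introduction

**The problem.** An outer iteration that solves many linear systems can rarely afford to solve each of them accurately. It can often average out random errors, whereas systematic errors accumulate. The inner solver should therefore be unbiased and spend its iterations where they remove the most variance. It has to make this decision while it runs.

**Randomized truncation estimators** stop an iterative method at a random time and divide each update by the probability of reaching it. When the whole convergence curve is known, the best probabilities can be found by dynamic programming [14] or from a convex hull [7, 8]. We call the result the *hindsight optimum*.

**Existing methods.** The Krylov estimators of [6, 13, 17] fix their truncation distribution in advance. Luo and Schäfer [11] introduced the Adaptively Subsampled (AS) estimator for the conjugate gradient method (CG) and for minimal residual methods. It reaches the hindsight optimum on the fly when successive improvements of the error decrease. Without this diminishing returns property, they show that exact optimality is impossible, and they give an unbiased variant with no bound on its loss. This leaves open whether the unavoidable loss is negligible, constant, or unbounded. Matrix-vector lower bounds for linear systems [2, 4, 15] do not settle the question. They concern worst-case cost and do not compare a solver with the hindsight optimum of the same system.

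**Our approach: the deadline estimator.** We let each observed residual set a random deadline, and we stop at the earliest one. This adapts the break-even rule of ski rental [9] (see [1] for varying prices). The analysis splits the objective into rent-or-buy problems, in the spirit of [10]. The resulting probabilities resemble those of Kahalé [7, Proposition 2.5], which require the true errors. In CG these are unknown, and we use the computable bound of Meurant and Tichý [12] instead. To show that no algorithm does substantially better, we compare a nonsingular and a singular Wishart matrix, using the technique of [2, 16].

**Summary of contributions.** A user can select a point on the cost-variance curve by prescribing the price of an iteration, the variance, or the budget. These are parametrizations of the same curve in hindsight, but their difficulty on the fly is very different. In Table 1, $C$ is the expected cost, $V$ is the mean squared error, and $J=C+V/\lambda$. Stars denote hindsight optima. The results for CG assume a known spectral interval $[\mu,\kappa\mu]$.

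*Table 1. Best possible guarantees. All upper bounds are attained by unbiased estimators without lookahead.*

| Setting | Guarantee | Best $\rho$ | Lower bound applies to |
|---|---|---|---|
| CG, price $\lambda$ | $J\le\rho(1+J^*)$ | $\Theta(\min\{N,\kappa^{1/5}\})$ | all solvers |
| CG, variance $\varepsilon$ | $V\le\varepsilon$, $C\le\rho(1+C^*)$ | $\Theta(\min\{N,\kappa^{1/3}\})$ | all solvers |
| CG, fixed budget $B\ge1$ | $V\le V^*$, $C\le\rho B$ | $\Theta(\log\min\{N,\sqrt\kappa\})$ as $N,\kappa\to\infty$ | truncation rules with bounded lookahead |
| Minimal residual, price $\lambda$ | $J\le\rho J^*$ for all $N$ | $\sqrt2$ | truncation rules with bounded lookahead |

The first two rows follow from a trade-off between multiplicative and additive loss that is tight up to absolute constants. For $\rho\ge2$ and $N\ge80(D+1)$, the guarantee $J\le\rho J^*+D$ is attainable exactly when
$$\rho^3(D+1)^2\gtrsim\kappa .$$
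For a prescribed variance and $\rho\ge 9$, the corresponding condition is $\rho(D+1)^2\gtrsim\kappa$.

## 2. Our Method

### 2.1. Suitable Krylov subspace methods

We solve $Ax^*=b\ne0$ in exact real arithmetic, starting from $x_0=0$. Let $\mathcal K_j=\operatorname{span}(b,\dots,A^{j-1}b)$. The iterate $x_j$ is the projection of $x^*$ onto $\mathcal K_j$ in the norm $\|y\|_M=(y^TMy)^{1/2}$, and $r_j=b-Ax_j$. We consider two methods.

- In CG, $A$ is symmetric positive definite and $M=A$. We write $\mathcal S=\mathcal S(N,\mu,\kappa)$ for the set of such systems of dimension $N$ with spectrum in $[\mu,\kappa\mu]$.
- In minimal residual methods (MR), such as GMRES, $A$ is nonsingular and $M=A^TA$.

Iteration $j$ computes $x_{j+1}$ with one product by $A$. Let $n\le N$ be the first index with $x_n=x^*$, and put
$$E_j=\|x^*-x_j\|_M^2,\qquad a_j=E_j-E_{j+1},\qquad R_j=\min_{y\in\mathcal K_j}\|b-Ay\|_2^2 .$$
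Both $E_j$ and $R_j$ are nonincreasing, and they are positive exactly for $j<n$. The updates $x_{j+1}-x_j$ are $M$-orthogonal with squared norms $a_j$.

The number $R_j$ is available before iteration $j$. In MR it equals $E_j$. In CG it equals $(\sum_{i\le j}\|r_i\|_2^{-2})^{-1}$ for $j<n$ [12, (12)].

### 2.2. The optimization problem

Given survival probabilities $1\ge Q_0\ge\dots\ge Q_{n-1}>0$, draw $\xi$ uniformly from $(0,1)$ and return
$$\bar x=\sum_{j<n}\frac{\mathbf 1[\xi\le Q_j]}{Q_j}\,(x_{j+1}-x_j).$$
This estimator is unbiased. With $Q_{-1}=1$, its expected cost and its variance are
$$C(Q)=\sum_{j<n}Q_j,\qquad V(Q)=\sum_{j<n}a_j\Big(\frac1{Q_j}-1\Big)=\sum_{j<n}E_j\Big(\frac1{Q_j}-\frac1{Q_{j-1}}\Big).\tag{2.1}$$
The hindsight optima for a budget $B$, a price $\lambda$, and a variance $\varepsilon$ are
$$V^*=\min_{C(Q)\le B}V(Q),\qquad J^*=\min_Q\Big(C(Q)+\frac{V(Q)}\lambda\Big),\qquad C^*=\min_{V(Q)\le\varepsilon}C(Q).$$
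The minima exist because $a_{n-1}>0$. The first problem is the one posed in [11], and the second is its Lagrangian form. The second is the relevant one when several systems share a budget: solving it with a common $\lambda$ minimizes the total variance at the resulting total cost.

The constant choices $Q_j=1$, $Q_j=\min\{1,\sqrt{E_0/(n\lambda)}\}$, and $Q_j=E_0/(E_0+\varepsilon)$ give, respectively,
$$J^*\le n,\qquad J^*\le2\sqrt{nE_0/\lambda},\qquad C^*\le nE_0/\varepsilon.\tag{2.2}$$

We compare these optima with two classes of algorithms. Both know $b$ and all parameters of the problem.

- A **solver** is any measurable randomized algorithm that accesses $A$ through adaptively chosen products and almost surely returns a vector $\bar x$ on admissible inputs. We write $C$ for its expected number of products, $V=\mathbb E\|\bar x-x^*\|_M^2$, and $J=C+V/\lambda$. It may be biased and may leave the Krylov space.
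- A **truncation rule with lookahead $\ell$** is an estimator of the form above in which $Q_j$ is determined by $b,Ab,\dots,A^{j+\ell}b$. It is charged only $C(Q)$, so the lookahead is free.

Replacing $(A,b)$ by $(\alpha A,\beta b)$ with $\alpha,\beta>0$ multiplies $\mu$ by $\alpha$. It multiplies all squared errors by $\beta^2/\alpha$ in CG and by $\beta^2$ in MR. In proving lower bounds, we may therefore choose $\mu$ and $\lambda$ (or $\varepsilon$) freely.

### 2.3. Solving the optimization problem on the fly

Let $S=(S_j)_{j\ge0}$ be a nonincreasing, nonnegative sequence that is positive exactly for $j<n$. For $s\ge0$, define
$$F_S(s)=\min_{t\in\{0,1,2,\dots\}}(t+sS_t).$$
This function is concave, nondecreasing, and piecewise linear, with $F_S(0)=0$ and $F_S\le n$. We abbreviate $F=F_{E/\lambda}$ and set, for $c>0$,
$$G(c)=\int_1^\infty\frac{F(c^2v^2)}{v^2}\,dv=c\int_c^\infty\frac{F(w^2)}{w^2}\,dw .\tag{2.3}$$
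The first expression for $c\le1$ and the second for $c\ge1$ show that
$$G(c)\le\max\{1,c\}\,G(1).\tag{2.4}$$

**Lemma 2.1.** *Given $Q$ and $v>1$, let $\tau(v)$ be the number of indices $j<n$ with $1/Q_j<v$. Then*
$$C(Q)=\int_1^\infty\frac{\tau(v)}{v^2}\,dv,\qquad V(Q)=\int_1^\infty E_{\tau(v)}\,dv .$$
*In particular, $J^*\ge G(1)$.*

*Proof.* The first identity follows by summing $Q_j=\int_{1/Q_j}^\infty v^{-2}dv$. The second follows from (2.1), since $\tau(v)=j$ on $(1/Q_{j-1},1/Q_j]$ and $\tau(v)=n$ for $v>1/Q_{n-1}$. Finally, $\tau(v)+v^2E_{\tau(v)}/\lambda\ge F(v^2)$ for every $v>1$. ∎

The objective thus separates into stopping problems indexed by $v$. We treat all of them at once with the probabilities
$$Q^S_j=\min\Big\{1,\ \min_{0\le i\le j}\sqrt{\frac{S_i}{j+1-i}}\Big\},\qquad j<n .$$
They are positive and nonincreasing in $j$, and they are nondecreasing in each $S_i$.

**Definition 2.2.** The *deadline estimator* with parameter $\theta>0$ uses $Q=Q^{R/\theta}$.

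Equivalently, $R_i$ sets the deadline $i+R_i/(\theta\xi^2)$ for the total number of iterations. The estimator needs no lookahead and is unbiased for every $\theta$.

**Algorithm 2.1.** Deadline estimator($\theta$)

1. Draw $\xi$ uniformly from $(0,1)$. Set $\bar x:=0$ and $j:=0$.
2. If $r_j=0$, return $\bar x$.
3. Compute $R_j$ and $Q_j:=\min\{1,\min_{i\le j}\sqrt{R_i/(\theta(j+1-i))}\}$.
4. If $\xi>Q_j$, return $\bar x$.
5. Perform iteration $j$ and set $\bar x:=\bar x+(x_{j+1}-x_j)/Q_j$.
6. Increase $j$ by one and go to step 2.

**Lemma 2.3.** *For $Q=Q^S$ and all but finitely many $v>1$,*
$$\tau(v)\le F_S(v^2),\qquad S_{\tau(v)}\le F_S'(v^2).$$

*Proof.* For $j<n$, we have $j<\tau(v)$ if and only if
$$j+1<i+v^2S_i\quad\text{for all }i\le j.\tag{2.5}$$
For all but finitely many $v$, the minimum defining $F_S(v^2)$ is attained at a unique $t\le n$, and $F_S'(v^2)=S_t$.

If $i\le j<t$, then $i+v^2S_i>t+v^2S_t\ge j+1$. Hence $\tau(v)\ge t$, which gives the second claim. The first claim is immediate if $\tau(v)=t$. If $\tau(v)>t$, it follows from (2.5) with $j=\tau(v)-1$ and $i=t$. ∎

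For CG we also need to compare $R$ with $E$. The first inequality below is the bound of [12]. The second is a classical Chebyshev estimate; see, for example, [5].

**Lemma 2.4.** *For CG on $\mathcal S$ and all integers $i,m\ge0$,*
$$E_i\le\frac{R_i}\mu,\qquad \frac{R_{i+m}}\mu\le\frac{\kappa E_i}{(2m+1)^2}.$$

*Proof.* Every $y\in\mathcal K_i$ satisfies $E_i\le\|x^*-y\|_A^2\le\|b-Ay\|_2^2/\mu$, which gives the first inequality.

Let $\Lambda=\kappa\mu$, and let $T_{2m+1}$ be the Chebyshev polynomial of degree $2m+1$. Then
$$\phi(z)=\frac{(-1)^m\,T_{2m+1}(\sqrt{z/\Lambda})}{(2m+1)\sqrt{z/\Lambda}}$$
is a polynomial of degree $m$ with $\phi(0)=1$, and $z\phi(z)^2\le\Lambda/(2m+1)^2$ on $[0,\Lambda]$. The vector $\phi(A)r_i$ is the residual of an element of $\mathcal K_{i+m}$. Therefore
$$R_{i+m}\le\|\phi(A)r_i\|_2^2\le\frac{\Lambda\,r_i^TA^{-1}r_i}{(2m+1)^2}=\frac{\Lambda E_i}{(2m+1)^2}.\qquad∎$$

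**Theorem 2.5.** *The deadline estimator has the following guarantees.*

*(a) For MR on any nonsingular system, $\theta=2\lambda$ gives $J\le\sqrt2\,J^*$.*

*(b) For CG on $\mathcal S$, $\theta=2\lambda\mu$ gives $J\le\sqrt2\,J^*+\lceil\sqrt\kappa/2\rceil$.*

*(c) For CG on $\mathcal S$, let $\rho\ge2$ and let $D\ge0$ be an integer with $\rho^3(2D+1)^2\ge4\kappa$. Then $\theta=\rho\lambda\mu$ gives $J\le\rho J^*+D$.*

*Proof.* Let $U=R$ for MR and $U=R/\mu$ for CG. In cases (a), (b), and (c), respectively, set
$$(\gamma,K,D)=(2,1,0),\qquad(2,1,\lceil\sqrt\kappa/2\rceil),\qquad(\rho,\rho^3/4,D).$$
Then $Q=Q^S$ with $S=U/(\gamma\lambda)$. Moreover, $E_j\le U_j$ and $U_{j+D}\le KE_j$ for all $j$. This is immediate for MR and follows from Lemma 2.4 for CG.

We first bound the cost. Since
$$F_S(s)\le\min_t\Big(t+D+\frac{sKE_t}{\gamma\lambda}\Big)=D+F(Ks/\gamma),$$
Lemmas 2.1 and 2.3 give $C\le D+G(\sqrt{K/\gamma})$.

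Next we bound the variance. Put $\tilde S=E/(\gamma\lambda)\le S$. Then $Q\ge Q^{\tilde S}$, so $V(Q)\le V(Q^{\tilde S})$ by (2.1). We have $F_{\tilde S}(s)=F(s/\gamma)$. Applying the same two lemmas to $Q^{\tilde S}$ and integrating by parts, we obtain
$$\frac V\lambda\le\int_1^\infty F'(v^2/\gamma)\,dv=\frac\gamma2\int_1^\infty\frac1v\,\frac{d}{dv}F(v^2/\gamma)\,dv=\frac\gamma2\Big(G(\gamma^{-1/2})-F(1/\gamma)\Big).$$
Together,
$$J\le D+G\big(\sqrt{K/\gamma}\big)+\frac\gamma2\Big(G(\gamma^{-1/2})-F(1/\gamma)\Big).\tag{2.6}$$

In case (c), $\sqrt{K/\gamma}=\rho/2\ge1$. By (2.4), the right side of (2.6) is at most $D+\rho\,G(1)\le D+\rho J^*$.

In cases (a) and (b), the right side equals $D+2G(2^{-1/2})-F(1/2)$. Concavity and $F(0)=0$ give $F(w^2)/w^2\le2F(1/2)$ for $w^2\ge1/2$. By (2.3),
$$2G(2^{-1/2})=\sqrt2\,G(1)+\sqrt2\int_{1/\sqrt2}^1\frac{F(w^2)}{w^2}\,dw\le\sqrt2\,G(1)+2(\sqrt2-1)F(1/2).$$
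Since $2(\sqrt2-1)<1$, we conclude that $J\le D+\sqrt2\,J^*$. ∎

### 2.4. With a prescribed variance or budget

To meet a prescribed variance, we distribute it over checkpoints. Given an integer $D\ge0$, let $L_k=2^k(D+1)$ and $t_k=L_k-1$ for $k\ge0$. Set
$$Q_j=\min\Big(\{1\}\cup\Big\{\frac{2^{k+1}R_{t_k}}{\mu\varepsilon}:t_k\le j\Big\}\Big).\tag{2.7}$$

**Theorem 2.6.** *For CG on $\mathcal S$, the rule (2.7) satisfies*
$$V\le\varepsilon,\qquad C\le\Big(8+\frac{16\kappa}{(D+1)^2}\Big)C^*+D .$$

*Proof.* If $Q_j<Q_{j-1}$, then $j=t_k$ for some $k$, and $Q_j=2^{k+1}R_j/(\mu\varepsilon)\ge2^{k+1}E_j/\varepsilon$. The last expression in (2.1) gives $V\le\sum_k2^{-k-1}\varepsilon=\varepsilon$.

The cost is at most $D+\sum_{t_k<n}L_kQ_{t_k}$. The terms with $L_k<4C^*$ add up to at most $8C^*$.

For any other term, let $i=\lfloor t_k/2\rfloor$, so that $i+1\ge L_k/2$ and $2(t_k-i)+1\ge L_k$. Let $Q^*$ attain $C^*$. Since $Q^*$ is nonincreasing, $Q_i^*\le C^*/(i+1)\le2C^*/L_k\le1/2$. Hence
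$$\varepsilon\ge V(Q^*)\ge E_i\Big(\frac1{Q_i^*}-1\Big)\ge\frac{E_iL_k}{4C^*}.$$
Lemma 2.4 now gives $R_{t_k}/\mu\le4\kappa\varepsilon C^*/L_k^3$. Therefore $L_kQ_{t_k}\le2^{3-k}\kappa C^*/(D+1)^2$, and summing over $k$ proves the claim. ∎

A prescribed budget is much easier, because it confines the optimum to $Q_j^*\le B/(j+1)$. The following is the harmonic distribution of [7, Proposition 2.6] with a geometric tail added.

**Proposition 2.7.** *Let $B\ge1$. For CG on $\mathcal S$, a distribution depending only on $B$ and $\kappa$ achieves $V\le V^*$ and $C=O\big(B\log(2+\min\{N,\sqrt\kappa\}/B)\big)$.*

*Proof.* Let $m=\lceil\max\{4B,\sqrt\kappa\}\rceil$. Set $Q_j=\min\{1,4B/(j+1)\}$ for $j<m$, and $Q_j=2^{3-k}B/m$ for $km\le j<(k+1)m$ with $k\ge1$. The cost is at most $8B+\int_0^{\min\{m,N\}}\min\{1,4B/t\}\,dt$, which has the stated order.

Let $Q^*$ attain $V^*$, and compare the terms $a_j(1/Q_j-1)$ in (2.1). For $j<m$ we have $Q_j\ge Q_j^*$. The terms with $j\ge m$ contribute at least $E_m(m/B-1)\ge E_mm/(2B)$ to $V^*$. Lemma 2.4 gives $E_{i+m}\le E_i/4$, so their contribution to $V$ is at most
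$$\sum_{k\ge1}4^{1-k}E_m\,\frac{2^{k-3}m}{B}=\frac{E_mm}{2B}.\qquad∎$$

## 3. Lower Bounds

### 3.1. An example

A chain of resistors explains the exponent $1/5$. For $\omega\ge1$, let $b=e_1$ and define the symmetric matrix $A_{n,\omega}$ by
$$y^TA_{n,\omega}\,y=\sum_{i=1}^{n-1}(y_i-y_{i+1})^2+\frac{y_n^2}\omega .$$
This form is at most $4\|y\|_2^2$. By Cauchy–Schwarz, $y_i^2\le(n-1+\omega)\,y^TA_{n,\omega}y$ for every $i$. The spectrum therefore lies in $[1/(n(n-1+\omega)),4]$.

The Krylov spaces are $\mathcal K_j=\operatorname{span}(e_1,\dots,e_j)$. By the equality case of Cauchy–Schwarz, $\|x_j\|_A^2=\max_{0\ne y\in\mathcal K_j}y_1^2/(y^TAy)$ equals $j$ for $1\le j<n$ and $n-1+\omega$ for $j=n$. Thus the improvements of CG are
$$a_0=\dots=a_{n-2}=1,\qquad a_{n-1}=\omega .$$
The vectors $b,Ab,\dots,A^{n-1}b$ reveal neither $\omega$ nor whether the chain continues.

Take $\lambda=n^2$. A rule without lookahead uses the same $p=Q_{n-1}$ for $\omega=1$ and for $\omega=n^4$.

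- *Case 1: $p\ge1/2$.* For $\omega=1$, the rule has $J\ge n/2$, whereas $J^*\le2$ by (2.2).
- *Case 2: $p<1/2$.* For $\omega=n^4$, it has $J\ge n^2$, whereas $J^*\le n$.

On one of the two systems, $J/(1+J^*)\ge n/6$. Both have spectrum in $[4/\kappa,4]$ with $\kappa=8n^5$.

### 3.2. Without restrictions on the solver

A general solver could inspect the end of the chain directly. To prevent this, we replace the two chains by random matrices. Let $W_m=XX^T$, where $X\in\mathbb R^{d\times m}$ has independent standard Gaussian entries. The next lemma is a variant of the arguments in [2] and [16, Section 4].

**Lemma 3.1.** *Let $k\ge1$ be an integer and $d=10k$. Consider a randomized algorithm that makes at most $k$ adaptive products. The joint laws of its random seed and the answers it receives, under $W_d$ and under $W_{d-1}$, have total variation distance at most $0.14$.*

*Proof.* Fix the seed. We may assume that there are exactly $k$ queries and that they are orthonormal. By rotation invariance, we may take the first to be $e_1$.

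Let $x^T$ be the first row of $X$, and let $Y$ consist of the other rows. Put
$$s=\|x\|_2^2,\qquad g=Yx/\sqrt s,\qquad W'=Y(I-xx^T/s)Y^T.$$
Then
$$W_m=\begin{pmatrix}\sqrt s\\ g\end{pmatrix}\begin{pmatrix}\sqrt s\\ g\end{pmatrix}^{T}+\begin{pmatrix}0&0\\0&W'\end{pmatrix}.$$
Conditioning on $x$ shows that $s$, $g$, and $W'$ are independent. Here $s\sim\chi^2_m$, the vector $g$ is standard Gaussian, and $W'$ is Wishart of size $d-1$ with $m-1$ degrees of freedom.

The first answer is equivalent to $(s,g)$, and later queries amount to queries of $W'$. The next query is independent of $W'$, so the argument can be repeated. By induction, the answers are a function of independent variables
$$s_i\sim\chi^2_{m-i},\qquad g_i\sim\mathcal N(0,I_{d-1-i}),\qquad 0\le i<k,$$
and this function does not depend on $m$.

Let $\psi=(\log\Gamma)'$. Taylor's theorem and the bound $\psi'(z)=\sum_{i\ge0}(z+i)^{-2}\le1/(z-1)$ give, for $\nu>3$,
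$$\mathrm{KL}(\chi^2_\nu\,\|\,\chi^2_{\nu-1})=\log\Gamma\big(\tfrac{\nu-1}2\big)-\log\Gamma\big(\tfrac\nu2\big)+\tfrac12\psi\big(\tfrac\nu2\big)\le\tfrac18\psi'\big(\tfrac{\nu-1}2\big)\le\frac1{4(\nu-3)} .$$
We apply this with $\nu=d-i\ge9k+1$. The total divergence is at most $k/(4(9k-2))\le1/28$. Pinsker's inequality bounds the total variation distance by $\sqrt{1/56}<0.14$. Averaging over the seed proves the claim. ∎

**Lemma 3.2.** *Let $d=10k\le N$ and $\mu=10d/\kappa$, and suppose that $H:=\kappa/(4000d^2)\ge6400$. With errors measured in the energy norm, every solver satisfies at least one of the following.*

*(i) $C\ge k/4$ on some system in $\mathcal S$ with $n\le d$ and $E_0\le400$.*

*(ii) $V\ge H/64$ on some system in $\mathcal S$ with $n\le d$.*

*Proof.* Let $b=e_1$, $A_+=W_d+\mu I$, and $A_-=W_{d-1}+\mu I$. Extend both matrices to dimension $N$ by a block $\mu I$. In both cases $n\le d$.

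For $m\le d$, the Gaussian norm bound $\mathbb P(\|X\|_2>2\sqrt d+t)\le e^{-t^2/2}$ [3, Theorem II.13] shows that $\|W_m\|_2\le9d$ with probability at least $0.99$. Since $\mu\le d$, the spectrum then lies in $[\mu,10d]=[\mu,\kappa\mu]$.

For $A_+$, the number $1/(e_1^TW_d^{-1}e_1)$ is the squared distance from the first row of $X$ to the span of the other rows. It has law $\chi^2_1$, so it is below $1/400$ with probability at most $0.04$. Hence there is an event $\Omega_+$ of probability at least $0.95$ on which the system is in $\mathcal S$ and
$$\mu\|x^*\|_2^2\le E_0=b^TA_+^{-1}b\le400\le H/16.\tag{3.1}$$

For $A_-$, let $u$ be a unit null vector of $W_{d-1}$ with a random sign. It is uniform on the sphere, so the density of $u_1$ is at most $\sqrt{d/(2\pi)}$. Thus $u_1^2<1/(400d)$ with probability at most $0.04$. We also have $u^Tx^*=u_1/\mu$. Hence there is an event $\Omega_-$ of probability at least $0.95$ on which the system is in $\mathcal S$ and
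$$\mu\|x^*\|_2^2\ge u_1^2/\mu\ge H.\tag{3.2}$$

Call a run *long* if it does not return after at most $k$ products. Otherwise, call it *large* if $\mu\|\bar x\|_2^2>H/4$, and *small* if not. By Lemma 3.1, $\mathbb P_-(\text{small})\ge\mathbb P_+(\text{small})-0.14$. Consequently,
$$\mathbb P_+(\text{long},\Omega_+)+\mathbb P_+(\text{large},\Omega_+)+\mathbb P_-(\text{small},\Omega_-)\ge1-0.05-0.14-0.05>\tfrac34 .$$
One of the three terms exceeds $1/4$. For some fixed system in the corresponding event, that outcome then has probability at least $1/4$ over the seed.

If it is the first term, (i) holds. In the other two cases, (3.1) or (3.2) shows that the outcome forces
$$\|\bar x-x^*\|_A\ge\sqrt\mu\,\big|\|\bar x\|_2-\|x^*\|_2\big|\ge\sqrt H/4,$$
and (ii) holds. ∎

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $\rho\ge1$, $D\ge0$, and $N\ge80(D+1)$. Measure errors in the energy norm, and let $J^*$ and $C^*$ be the hindsight optima of CG.*

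*(a) If a solver satisfies $J\le\rho J^*+D$ on all of $\mathcal S$, then $\rho^3(D+1)^2\ge c\kappa$.*

*(b) If a solver satisfies $V\le\varepsilon$ and $C\le\rho C^*+D$ on all of $\mathcal S$, then $\rho(D+1)^2\ge c\kappa$.*

*Proof.* Let $k=8(\lfloor D\rfloor+1)$ and $d=10k$. Then $d\le80(D+1)\le N$ and $D<k/8=d/80$. Since $\kappa=4000d^2H$, it suffices to show that $H=O(\rho^3)$ in (a) and $H=O(\rho)$ in (b). We may thus assume $H\ge6400$. We rescale so that $\mu=10d/\kappa$ and apply Lemma 3.2.

For (a), choose the scaling with $\lambda=3200^2\rho^2/d$. On the systems in (i), the bound (2.2) gives $\rho J^*\le40\rho\sqrt{d/\lambda}=k/8$. Hence $C\le J<k/4$, and (i) fails. On the system in (ii),
$$\frac H{64\lambda}\le J\le\rho d+D\le2\rho d .$$
Therefore $H\le128\cdot3200^2\rho^3$.

For (b), choose the scaling with $\varepsilon=32000\rho$. On the systems in (i), the bound (2.2) gives $\rho C^*\le400\rho d/\varepsilon=k/8$, so (i) fails again. Then (ii) gives $H\le64\varepsilon=64\cdot32000\rho$. ∎

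**Corollary 3.4.** *For CG on $\mathcal S$, the infimum of the $\rho\ge1$ for which some solver guarantees $J\le\rho(1+J^*)$ is $\Theta(\min\{N,\kappa^{1/5}\})$. For the guarantee $V\le\varepsilon$ and $C\le\rho(1+C^*)$, it is $\Theta(\min\{N,\kappa^{1/3}\})$.*

*Proof.* Untruncated CG attains $\rho=N$ in both problems. Theorem 2.5(c) with $D=\lfloor\rho\rfloor$ attains $\rho=2\kappa^{1/5}$ in the first. Theorem 2.6 with $D=\lfloor\kappa^{1/3}\rfloor$ attains $\rho=24\kappa^{1/3}$ in the second.

Conversely, either $N<80(\rho+1)\le160\rho$, or Theorem 3.3 applies with $D=\rho$. In the latter case, $4\rho^5\ge c\kappa$ in the first problem and $4\rho^3\ge c\kappa$ in the second. ∎

A rule with free lookahead $\ell$ is a solver that uses at most $\ell$ uncharged products. Theorem 3.3 therefore applies to it with $D+\ell$ in place of $D$. A constant factor $\rho$ requires $1+D+\ell=\Omega(\min\{N,\sqrt\kappa\})$, and Theorem 2.5(b) shows that an additive loss of order $\sqrt\kappa$ suffices.

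### 3.3. Minimal residual methods

In MR the remaining error is visible, but the length of a stagnation phase is not. This alone forces the constant in Theorem 2.5(a).

**Theorem 3.5.** *Fix $\ell\ge0$, $D\ge0$, and $1\le\rho<\sqrt2$. For all sufficiently large $N$, no truncation rule for MR with lookahead $\ell$ satisfies $J\le\rho J^*+D$ on all symmetric positive definite systems of dimension $N$.*

*Proof.* Suppose that such rules exist for infinitely many $N$, and scale to $\lambda=1$. Let $L$ be the $N\times N$ unit lower bidiagonal matrix with subdiagonal $(N,1,\dots,1)$. For $n\le N$, let $A_n$ be the leading $n\times n$ block of $LL^T$, extended by an identity block. Let $b=e_1$.

Then $\mathcal K_j=\operatorname{span}(e_1,\dots,e_j)$ for $j\le n$. For $j<n$, the space $A_n\mathcal K_j=L\mathcal K_j$ is the hyperplane of $\mathcal K_{j+1}$ orthogonal to $(1,-1/N,1/N,\dots,\pm1/N)$. Thus
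$$E_j=\frac1{1+j/N^2}\quad(j<n),\qquad E_n=0 .$$
In particular, $a_{n-1}\ge N/(N+1)$, and $J^*\le2\sqrt n$ by (2.2).

Let $Q_j$ be the probabilities that the rule uses on $A_N$, and let $Y_k=\sum_{j\le k}Q_j$. We have $A_n^ib=A_N^ib$ for $i<n$. For $n=k+1+\ell$, the rule therefore uses the same $Q_0,\dots,Q_k$ on $A_n$, and its later probabilities are at most $Q_k$. Its guarantee on $A_n$ implies
$$Y_k+\frac N{N+1}\Big(\frac1{Q_k}-1\Big)\le2\rho\sqrt{k+1+\ell}+D,\qquad0\le k<N-\ell .$$
For each $k$, this keeps $Q_k$ away from zero uniformly in $N$. Passing to a diagonal subsequence in $N$, we obtain an infinite positive sequence with
$$Y_k+1/Q_k\le(2\rho+o(1))\sqrt k\qquad(k\to\infty).$$

Let $y=\liminf Y_k/\sqrt k\in[0,2\rho]$. For every $\delta>0$ and all large $k$, we have $Q_k\ge1/((2\rho-y+\delta)\sqrt k)$. Summing gives $y\ge2/(2\rho-y+\delta)$. Letting $\delta\to0$ yields $2\le y(2\rho-y)\le\rho^2$, a contradiction. ∎

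### 3.4. A prescribed budget

The chains of Section 3.1 also show that truncation rules cannot avoid the logarithm in Proposition 2.7.

**Proposition 3.6.** *Let $B\ge1$, $n_0=\lceil B\rceil+\ell$, and $n_1=\min\{N,\lfloor\sqrt{\kappa/8}\rfloor\}\ge n_0$. Suppose that a truncation rule for CG with lookahead $\ell$ satisfies $V\le V^*$ on all of $\mathcal S$. Then $C\ge\frac B2\log(n_1/n_0)$ on some system in $\mathcal S$.*

*Proof.* Scale to $\mu=4/\kappa$. For $n_0\le n\le n_1$, the chain $A_{n,n}$, extended by a block $4I$, belongs to $\mathcal S$. Comparing with the constant probabilities $B/n$ gives
$$n\Big(\frac1{Q_{n-1}}-1\Big)\le V\le V^*\le(2n-1)\Big(\frac nB-1\Big).$$
Hence $Q_{n-1-\ell}\ge Q_{n-1}\ge B/(2n)$. The rule uses the same $Q_{n-1-\ell}$ on the chain of length $n_1$. Its cost there is at least $\sum_{n=n_0}^{n_1}B/(2n)\ge\frac B2\log(n_1/n_0)$. ∎

## 4. Conclusions

The impossibility result of [11] has different consequences for the two families of methods that it covers. At a prescribed price, truncation rules for minimal residual methods lose a factor $\sqrt2$ against hindsight in the worst case. For CG with a known spectral interval, the corresponding loss is of order $\min\{N,\kappa^{1/5}\}$, even when the hindsight optimum is charged one extra iteration. Bias and arbitrary matrix-vector queries do not reduce this order. Prescribing the variance raises it to $\min\{N,\kappa^{1/3}\}$.

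We have not determined the leading constants for CG, and the constant $c$ produced by our proof is very small. The lower bounds of Sections 3.3 and 3.4 are proved only for truncation rules. The effect of rounding errors remains to be studied.
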